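\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BV}{\mathrm{BV}^{(2)}}
\newcommand{\TV}{\mathrm{TV}^{(2)}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\def\V#1{{\boldsymbol{#1}}}
\def\M#1{{\mathbf{#1}}}

\title{A Finite-Dimensional Proof of the Existence of Optimal Deep-Spline Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Aziznejad, Gupta, Campos, and Unser on deep neural networks whose activations are learned under a second-order bounded-variation penalty. The theorem asserts that the training cost has a global minimizer whose activations are linear splines with no more knots than there are training samples. Its original proof finds a minimizer by weak* compactness and then applies a representer theorem to each neuron. We instead tie the knots of each activation to the values that the training samples feed into it. What remains is a coercive cost on a Euclidean space, and one interpolation inequality shows that its minimizer solves the infinite-dimensional problem. The argument needs no weak* topology, no Lipschitz estimate, and no extreme-point theorem. It yields the full statement, under slightly weaker hypotheses, and it locates the knots.
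\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Many methods of supervised learning select a model by minimizing, over a space of functions, a loss on $M$ samples $(\V x_m,\V y_m)$ plus a penalty. Two questions then arise: whether the minimum is attained, and whether a minimizer can be described by finitely many numbers. In a reproducing-kernel Hilbert space, the second one is answered by the expansion
\begin{equation}\label{Eq:Kernel}
f(\V x)=\sum_{m=1}^M a_m\,\mathrm{k}(\V x,\V x_m),
\end{equation}
whose centers are dictated by the data \cite{KW,SHS}. Indeed, the orthogonal projection of any candidate onto functions of this form preserves its samples and does not increase its norm. Bohn, Griebel, and Rieger carried this reasoning over to compositions of kernel models, where the centers of a layer are the images of the data under the preceding layers \cite{BGR}.

For neural networks with trainable activations, the penalty of interest is not Hilbertian. Unser penalized the second-order total variation of each activation and proved that, if the minimum is attained, then it is attained with linear splines \cite{Unser}. Aziznejad, Gupta, Campos, and Unser completed this penalty into a norm, which bounds the Lipschitz constant of the activation. Their main result \cite[Theorem 3]{AGCU} is unconditional: a minimizer exists, and it can be chosen with at most $M$ knots per neuron.

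Most of the work in that proof goes into existence. It equips the set of networks with a weak* topology, shows that the output of a network is continuous in that topology, and invokes the Banach--Alaoglu theorem. Later results follow the same route, among them those for compositions of Radon-domain bounded-variation functions \cite{PN}, for 1-Lipschitz networks \cite{Ducotterd}, and for deep reproducing-kernel Banach spaces \cite{Bartolucci}. We know of no earlier proof of \cite[Theorem 3]{AGCU} that avoids compactness in an infinite-dimensional space.

In this paper, we reduce the problem to finite dimensions first and minimize afterwards. The ingredients are familiar. The fact that connecting the dots minimizes the second-order total variation is classical; see Koenker, Ng, and Portnoy \cite{KNP}, the earlier work \cite{FJ,Pinkus}, and the more recent \cite{Savarese,Debarre}. Our proof of it is an integral version of the usual mean-value argument. The recursive choice of centers comes from \cite{BGR}, and the replacement of an activation by one that agrees with it on the data is already used in \cite{Unser,AGCU}. The exchange of a penalty on functions for a penalty on parameters is also a known device \cite{Savarese,OP}.

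Our contribution is to arrange these ideas so that they also give existence:
\begin{itemize}
\item We describe each activation by $M+2$ coefficients, all of which are penalized. The knots are not variables, and the description remains continuous when they collide (see Section~\ref{Sec:Splines}).
\item We deduce the whole of \cite[Theorem 3]{AGCU} from one inequality, proved here, and the Weierstrass theorem in a Euclidean space (see Proposition~\ref{Prop:Interp} and Theorem~\ref{Thm:Main}).
\end{itemize}

Section~\ref{Sec:Prelim} fixes the notation. Section~\ref{Sec:Splines} introduces the splines, and Section~\ref{Sec:Learning} states the theorem and compares our argument with the earlier one. The two proofs are given in full in the Appendix.

\section{Preliminaries}
\label{Sec:Prelim}

The space $\BV(\R)$ consists of the tempered distributions $\sigma$ whose second derivative $\nu=\mathrm{D}^2\sigma$ is a finite signed measure. We write $\TV(\sigma)=|\nu|(\R)$ for the total variation of this measure. The function $x\mapsto\nu((-\infty,x])$ has derivative $\nu$, and a distribution with zero derivative is constant. Hence, $\sigma$ is a primitive of a bounded function $g(x)=\text{const}+\nu((-\infty,x])$. For all $x\le y$, we thus have that
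\begin{align}
\sigma(y)-\sigma(x)&=\int_x^y g(t)\,\mathrm{d}t,\label{Eq:Primitive}\\
g(y)-g(x)&=\nu\big((x,y]\big).\label{Eq:Increment}
\end{align}
Point values of $\sigma$ always refer to this continuous representative. As in \cite{AGCU}, the norm is
\begin{equation}\label{Eq:Norm}
\|\sigma\|_{\BV}=\TV(\sigma)+|\sigma(0)|+|\sigma(1)|.
\end{equation}

We fix the layer widths $(N_0,\ldots,N_L)$ and the samples $(\V x_m,\V y_m)\in\R^{N_0}\times\R^{N_L}$, $m=1,\ldots,M$. A network $\M f$ is a choice of matrices $\M W_l\in\R^{N_l\times N_{l-1}}$, with rows $\M w_{n,l}^T$, and of activations $\sigma_{n,l}\in\BV(\R)$, for $l=1,\ldots,L$ and $n=1,\ldots,N_l$. It processes the $m$th sample by setting $\V z_{0,m}=\V x_m$ and
\begin{equation}\label{Eq:Forward}
s_{n,l,m}=\M w_{n,l}^T\V z_{l-1,m},\quad
\V z_{l,m}=\big(\sigma_{n,l}(s_{n,l,m})\big)_{n=1}^{N_l}.
\end{equation}
The output is $\M f(\V x_m)=\V z_{L,m}$. We call $\V s_{n,l}=(s_{n,l,m})_{m=1}^M$ the vector of \emph{pre-activations} of the neuron $(n,l)$.

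Lastly, a function $F:\R^P\to(-\infty,+\infty]$ is coercive if $F(\V\theta)\to+\infty$ as $\|\V\theta\|\to\infty$ or, equivalently, if its sublevel sets $\{F\le A\}$, $A\in\R$, are bounded. The Weierstrass theorem states that a coercive and lower-semicontinuous $F$ attains its infimum. (This is trivial when $F\equiv+\infty$.) In particular, such a function is bounded from below.

\section{Data-Adapted Spline Activations}
\label{Sec:Splines}

Given $\V s\in\R^M$, we sort the $M+2$ numbers $0,1,s_1,\ldots,s_M$, keeping repetitions, into the list
\begin{equation}\label{Eq:Nodes}
\tau_0(\V s)\le\tau_1(\V s)\le\cdots\le\tau_{M+1}(\V s).
\end{equation}
The $M$ middle entries will serve as knots. For a coefficient vector $\V c=(a_1,\ldots,a_M,u,v)\in\R^{M+2}$, we define
\begin{align}
r(x)&=\sum_{k=1}^M a_k\,\ReLU\big(x-\tau_k(\V s)\big),\label{Eq:r}\\
\rho_{\V s,\V c}(x)&=r(x)+\big(u-r(0)\big)(1-x)+\big(v-r(1)\big)x,\label{Eq:rho}
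\end{align}
where $\ReLU(x)=\max(x,0)$. Thus, $\rho_{\V s,\V c}$ is the only function that differs from $r$ by an affine term and takes the values $u$ at $0$ and $v$ at $1$. (The same normalization at $0$ and $1$ underlies the integral representations in \cite{Unser,AGCU}.)

Two properties can be read from this definition. First, $\rho_{\V s,\V c}(x)$ is jointly continuous in $(\V s,\V c,x)$. Indeed, $\tau_k(\V s)$ is continuous, being the smallest of the maxima of the sublists of length $k+1$ of $(0,1,s_1,\ldots,s_M)$. Second, since $\mathrm{D}^2\rho_{\V s,\V c}=\sum_k a_k\delta(\cdot-\tau_k(\V s))$, we have that
\begin{equation}\label{Eq:Upper}
\|\rho_{\V s,\V c}\|_{\BV}\le\|\V c\|_1.
\end{equation}

Proposition~\ref{Prop:Interp} complements \eqref{Eq:Upper} with an inequality in the other direction. It plays the role that the orthogonal projection has for \eqref{Eq:Kernel}. We prove it in Appendix~\ref{App:Interp}.

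\begin{proposition}\label{Prop:Interp}
For every $\sigma\in\BV(\R)$ and every $\V s\in\R^M$, there is a vector $\V c\in\R^{M+2}$ such that $\rho_{\V s,\V c}(s_m)=\sigma(s_m)$ for $m=1,\ldots,M$ and
\begin{equation}\label{Eq:Lower}
\|\V c\|_1\le\|\sigma\|_{\BV}.
\end{equation}
\end{proposition}

\section{Learning Activations}
\label{Sec:Learning}

The training cost of \cite{AGCU} is
\begin{align}\label{Eq:Cost}
\mathcal{J}(\M f)={}&\sum_{m=1}^M\mathrm{E}\big(\V y_m,\M f(\V x_m)\big)+\sum_{l=1}^L\mu_l\mathrm{R}_l(\M W_l)\nonumber\\
&+\sum_{l=1}^L\lambda_l\sum_{n=1}^{N_l}\|\sigma_{n,l}\|_{\BV},
\end{align}
with constants $\mu_l,\lambda_l>0$. We let the loss $\mathrm{E}$ and the weight penalties $\mathrm{R}_l$ take values in $(-\infty,+\infty]$.

\begin{theorem}\label{Thm:Main}
Suppose that each function $\mathrm{E}(\V y_m,\cdot)$ is lower semicontinuous and bounded from below, and that each $\mathrm{R}_l$ is lower semicontinuous and coercive. Then, the infimum of $\mathcal{J}$ over all weights and all activations in $\BV(\R)$ is attained by a network whose activations are
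\begin{align}\label{Eq:Spline}
\sigma_{n,l}(x)={}&\sum_{k=1}^{K_{n,l}}a_{n,l,k}\,\ReLU(x-\tau_{n,l,k})\nonumber\\
&+b_{1,n,l}\,x+b_{2,n,l},
\end{align}
with real parameters and $K_{n,l}\le M$. Moreover, the knots $\tau_{n,l,k}$ can be taken among $0$, $1$, and the pre-activations $s_{n,l,1},\ldots,s_{n,l,M}$ of that same network.
\end{theorem}

Theorem~\ref{Thm:Main} contains \cite[Theorem 3]{AGCU}, where each $\mathrm{R}_l$ is continuous and coercive and where $\mathrm{E}$ is proper, lower semicontinuous, and coercive. For such a loss, each $\mathrm{E}(\V y_m,\cdot)$ is bounded from below by the Weierstrass theorem, whether the hypotheses are read jointly or in the second argument.

The proof, in Appendix~\ref{App:Main}, compares $\mathcal{J}$ with a finite-dimensional cost that we now define. Let $\V\theta$ collect the matrices $\M W_l$ and one vector $\V c_{n,l}\in\R^{M+2}$ per neuron. It ranges over all of $\R^P$, with $P=\sum_l N_l(N_{l-1}+M+2)$. We build a network $\M f_{\V\theta}$ one layer at a time. The first $l-1$ layers and the matrix $\M W_l$ determine the vectors $\V s_{n,l}$ through \eqref{Eq:Forward}, and we then set
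\begin{equation}\label{Eq:Ansatz}
\sigma_{n,l}=\rho_{\V s_{n,l},\V c_{n,l}}.
\end{equation}
These activations have the form and the knots announced in Theorem~\ref{Thm:Main}. The finite-dimensional cost is
\begin{align}\label{Eq:Finite}
F(\V\theta)={}&\sum_{m=1}^M\mathrm{E}\big(\V y_m,\M f_{\V\theta}(\V x_m)\big)+\sum_{l=1}^L\mu_l\mathrm{R}_l(\M W_l)\nonumber\\
&+\sum_{l=1}^L\lambda_l\sum_{n=1}^{N_l}\|\V c_{n,l}\|_1.
\end{align}
We shall see that $F$ has a minimizer $\V\theta^*$ and that $\M f_{\V\theta^*}$ minimizes $\mathcal{J}$.

It would not be enough to restrict $\mathcal{J}$ to splines of the form \eqref{Eq:Spline} and apply the Weierstrass theorem to their parameters, because coercivity fails in two ways. A knot can move to $+\infty$ at bounded cost, and two ReLUs with the same knot can carry arbitrarily large opposite coefficients. The rule \eqref{Eq:Ansatz} removes the first obstruction. The use of $\|\V c_{n,l}\|_1$ in place of $\|\sigma_{n,l}\|_{\BV}$ removes the second.

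By comparison, the proof in \cite{AGCU} relies on
\begin{enumerate}
\item the weak* topology of $\BV(\R)$ and the weak* continuity of point evaluations, imported from \cite{Unser};
\item an integral representation of $\BV(\R)$, imported from \cite{UFW};
\item Lipschitz bounds for activations and layers \cite[Proposition 1 and Theorem 1]{AGCU};
\item a lemma on limits of compositions, which leads to the weak* continuity of the output \cite[Lemma 1 and Theorem 2]{AGCU};
\item the Banach--Alaoglu theorem and the weak* lower semicontinuity of $\mathcal{J}$;
\item the interpolation result \cite[Lemma 1]{Unser}, which is itself derived from the extreme-point theorem of \cite{UFW}.
\end{enumerate}
One can already shorten that proof by substituting the classical connect-the-dots property for the last item, but the first five then remain. Here, that property replaces all six, and the only continuity to be checked is that of the explicit formula \eqref{Eq:rho}.

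\begin{remark}
Theorem~\ref{Thm:Main} admits the logistic loss, which is not coercive. It also admits the constraint that $\M W_l$ lie in a nonempty compact set, by taking $\mathrm{R}_l=0$ on this set and $\mathrm{R}_l=+\infty$ elsewhere.
\end{remark}

\begin{remark}
The terms $|\sigma(0)|+|\sigma(1)|$ of \eqref{Eq:Norm} make $F$ coercive in the last two entries of $\V c_{n,l}$, and the theorem is false without them. Take a single neuron $x\mapsto\sigma(wx)$, the samples $(0,0)$ and $(1,1)$, the squared loss, and $\mathrm{R}_1(w)=w^2$. With $\TV$ as the penalty, the choice $w=\epsilon$ and $\sigma(x)=x/\epsilon$ costs $\mu_1\epsilon^2$, so that the infimum is zero. A zero cost would force $w=0$ and hence a constant output, which cannot fit both samples.
\end{remark}

\section{Conclusion}
\label{Sec:Conclusion}

We have proved that the variational problem of \cite{AGCU} has a deep-spline solution by minimizing a single coercive function of finitely many real variables. Once the knots follow the pre-activations, the existence of a minimizer, its spline form, and the bound of $M$ knots all come from the same comparison of costs. The argument uses the ordering of the real line, and we make no claim about the multivariate layers of \cite{PN,Bartolucci}.

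\appendix

\subsection{Proof of Proposition \ref{Prop:Interp}}
\label{App:Interp}

\begin{proof}
Write $\tau_k=\tau_k(\V s)$, and let $g$ and $\nu$ be as in \eqref{Eq:Primitive} and \eqref{Eq:Increment}. For $k=0,\ldots,M$ and $t\in[0,1]$, put
\begin{equation*}
\xi_k(t)=(1-t)\tau_k+t\tau_{k+1},\qquad d_k=\int_0^1 g\big(\xi_k(t)\big)\,\mathrm{d}t.
\end{equation*}
We choose $a_k=d_k-d_{k-1}$ for $k=1,\ldots,M$, together with $u=\sigma(0)$ and $v=\sigma(1)$.

\textbf{Norm Bound.} For each $t$, we have that $\xi_0(t)\le\cdots\le\xi_M(t)$. The intervals $I_k(t)=(\xi_{k-1}(t),\xi_k(t)]$ are therefore disjoint, and \eqref{Eq:Increment} gives
\begin{equation*}
\sum_{k=1}^M|a_k|\le\int_0^1\sum_{k=1}^M\big|\nu\big(I_k(t)\big)\big|\,\mathrm{d}t\le\TV(\sigma).
\end{equation*}
Adding $|u|+|v|$ to both sides yields \eqref{Eq:Lower}.

\textbf{Interpolation.} By \eqref{Eq:Primitive},
\begin{equation*}
\sigma(\tau_{k+1})-\sigma(\tau_k)=d_k(\tau_{k+1}-\tau_k),
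\end{equation*}
where both sides vanish if $\tau_k=\tau_{k+1}$. With $r$ as in \eqref{Eq:r}, the function
\begin{equation*}
q(x)=\sigma(\tau_0)+d_0(x-\tau_0)+r(x)
\end{equation*}
has the same increments, since its slope between $\tau_k$ and $\tau_{k+1}$ is $d_0+a_1+\cdots+a_k=d_k$. It also satisfies $q(\tau_0)=\sigma(\tau_0)$. Hence, $q$ agrees with $\sigma$ at every $\tau_k$, that is, at $0,1,s_1,\ldots,s_M$. Finally, $q-r$ is affine, $q(0)=u$, and $q(1)=v$, so that $q=\rho_{\V s,\V c}$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Main}}
\label{App:Main}

\begin{proof}
We first minimize the cost $F$ of \eqref{Eq:Finite} and then compare it with $\mathcal{J}$.

\textbf{Existence of a Minimizer of $F$.} By \eqref{Eq:Forward} and \eqref{Eq:Ansatz}, the map $\V\theta\mapsto\M f_{\V\theta}(\V x_m)$ is a finite composition of matrix-vector products and of the continuous map $(\V s,\V c,x)\mapsto\rho_{\V s,\V c}(x)$. It is thus continuous, and $F$ is lower semicontinuous. Every term of \eqref{Eq:Finite} is bounded from below. Consequently, on a sublevel set of $F$, each $\mathrm{R}_l(\M W_l)$ and each $\|\V c_{n,l}\|_1$ is bounded from above, which bounds $\V\theta$. So $F$ is coercive and has a minimizer $\V\theta^*$.

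\textbf{Optimality among All Networks.} Let $\M f$ be any network, with weights $\M W_l$, activations $\sigma_{n,l}$, and pre-activations $\V s_{n,l}$. Apply Proposition~\ref{Prop:Interp} to each pair $(\sigma_{n,l},\V s_{n,l})$, and let $\V\theta$ consist of the resulting vectors $\V c_{n,l}$ and of the same weights $\M W_l$.

The networks $\M f$ and $\M f_{\V\theta}$ produce the same vectors $\V z_{l,m}$ for all $m$. This is clear for $l=0$. If it holds for $l-1$, then they have the same pre-activations $\V s_{n,l}$. The neuron $(n,l)$ of $\M f_{\V\theta}$ then uses the activation $\rho_{\V s_{n,l},\V c_{n,l}}$, which agrees with $\sigma_{n,l}$ at these points, and the claim holds for $l$.

The loss and the weight penalties are therefore the same in $F(\V\theta)$ and in $\mathcal{J}(\M f)$. By using successively \eqref{Eq:Upper}, the minimality of $\V\theta^*$, and \eqref{Eq:Lower}, we obtain that
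\begin{equation*}
\mathcal{J}(\M f_{\V\theta^*})\le F(\V\theta^*)\le F(\V\theta)\le\mathcal{J}(\M f).
\end{equation*}
Since $\M f$ is arbitrary, $\M f_{\V\theta^*}$ minimizes $\mathcal{J}$. By \eqref{Eq:Ansatz}, its activations have the form \eqref{Eq:Spline}, with at most $M$ knots at the stated locations.
\end{proof}

\end{document}
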